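\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}

\title{A Short Convergence Proof for Stochastic Variance Reduced\\
Frank-Wolfe with Approximate Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ding and Udell that stochastic variance
reduced Frank-Wolfe with an approximate linear oracle converges at rate
$\mathcal{O}(1/k)$, with or without restarts. We compare the answer of the oracle
with a point between the solution and the snapshot, and the dependence of the
variance on the current iterate cancels. The proof gives the original constants
and needs minibatches only a third as large.
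\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C06, 90C15, 90C25.

\section{Introduction}

This note concerns the stochastic variance reduced Frank-Wolfe (SVRF) algorithm
for the problem
\begin{equation}\label{problem}
\begin{array}{ll}
\mbox{minimize} & f(x):=\frac1n\sum_{i=1}^n f_i(x)\\[2pt]
\mbox{subject to} & x\in\Omega,
\end{array}
\end{equation}
where each $f_i:\reals^d\to\reals$ is convex and $L$-smooth, and
$\Omega\subset\reals^d$ is nonempty, compact and convex, with diameter $D$.
Fix a solution $x^\star$ and write $h(x)=f(x)-f(x^\star)$ for the optimality gap.

At an iterate $w$, SVRF forms an estimate $g$ of $\nabla f(w)$ from a minibatch
and from the full gradient at an earlier point $z$, the \emph{snapshot}. An oracle
returns a point $v$ that nearly minimizes $g^Tv$ over $\Omega$, and the algorithm
moves from $w$ toward $v$. Hazan and Luo \cite{HL} introduced the method and proved
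its rate for an exact oracle. Ding and Udell \cite[Theorem 2]{DU} extended the
result to an approximate oracle, and to a variant whose stepsize is never reset.
Their theorem is the one we prove.

\paragraph{Earlier proofs.}
The proofs in \cite{HL,DU} use nested inductions. The simplest analysis we know is
that of Combettes, Spiegel and Pokutta \cite[Lemma D.6 and Theorem 3.5]{CSP},
which the survey \cite{survey} follows. It treats a variant without restarts by
one strong induction. All of these arguments compare $v$ with $x^\star$, and then
have to show that the variance of $g$ at step $k$ is $\mathcal{O}(1/k^2)$.
This takes three steps.
\begin{enumerate}
\item Split the error $\nabla f(w)-g$ into pieces by inserting gradients at
$x^\star$, and estimate the pieces separately.
\item Use the first-order optimality condition at $x^\star$ to turn the estimates
into multiples of $h(w)$ and $h(z)$.
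\item Close the resulting loop. The variance is bounded by the current gap and
the next gap by the standard deviation, so the two rates are proved together.
\end{enumerate}
One can instead bound the variance by $\|w-z\|^2$, as Nazykov et al.\
\cite{unified} do for a method that refreshes the snapshot with a fixed
probability. In SVRF, however, the stepsizes between two snapshots sum to at least
a constant, and that estimate only gives variance $\mathcal{O}(1/k)$.

\paragraph{Moving the comparison point.}
We need none of the three steps. The answer of the oracle is nearly as good as
\emph{any} feasible point, so we may compare it with
\[
u=(1-\theta)x^\star+\theta z .
\]
Let $\ell$ be the tangent of $f$ at $w$. The comparison contributes the term
$\theta\ell(z)$, the variance contributes $\theta(f(z)-\ell(z))$, and their sum
$\theta f(z)$ does not involve $w$. Thus sampling acts as an additional oracle
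error whose size does not depend on the current iterate. What remains is the usual
recursion for deterministic Frank-Wolfe with approximate oracle \cite{Jaggi}.

Bounding the variance by $f(z)-\ell(z)$, and canceling $\ell(z)$ by putting weight
on the snapshot, are ideas from Allen-Zhu's Katyusha method
\cite[Lemma 2.4]{Katyusha}. There the weight is a momentum term in the algorithm,
as it is in the conditional gradient sliding method of Wei, Gu and Huang
\cite{ARCS}. Our observation is that for Frank-Wolfe the weight can be put in the
comparison point, which occurs only in the proof, so the cancellation applies to
SVRF unchanged. We have not seen this step in earlier analyses of SVRF.

Section~\ref{s:alg} states the algorithm. Section~\ref{s:thm} proves the rate and
then deduces the almost sure convergence theorem of \cite{DU} without martingales.
The two textbook inequalities we use are proved in the appendix.

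\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $L$-smooth means that the gradient is
$L$-Lipschitz on $\reals^d$. We assume $L>0$; the case $L=0$ follows by letting
$L$ decrease to $0$. The tangent of $f$ at $w$ is the affine function
\[
\ell_w(x)=f(w)+\nabla f(w)^T(x-w),
\]
and $\ell_w\le f$ by convexity. A point $v\in\Omega$ is an
\emph{$\epsilon$-minimizer} for $g\in\reals^d$ if $g^T(v-u)\le\epsilon$ for all
$u\in\Omega$.

\section{SVRF with approximate oracle}\label{s:alg}

Given points $w,z$ and a minibatch size $m$, the variance reduced gradient of
Johnson and Zhang \cite{JZ} is
\begin{equation}\label{estimator}
g=\nabla f(z)+\frac1m\sum_{j=1}^m\bigl(\nabla f_{i_j}(w)-\nabla f_{i_j}(z)\bigr).
\end{equation}
The indices $i_1,\dots,i_m$ are uniform on $\{1,\dots,n\}$, independent of each
other and of the past. Algorithm~\ref{alg} uses this estimate and renews the
snapshot once per epoch.

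\begin{algorithm}[ht]
\caption{SVRF with approximate oracle \cite{HL,DU}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A point $w_{-1}\in\Omega$ and parameters
$\gamma_k,m_k,\epsilon_k,K_t,N_t$
\STATE Let $x_0$ be an $\epsilon_0$-minimizer for $\nabla f(w_{-1})$.
\FOR{$t=1,2,\dots$}
\STATE Set $z=x_{t-1}$ and $w_{K_t}=z$, and compute $\nabla f(z)$.
\FOR{$k=K_t+1,\dots,N_t$}
\STATE Form $g_k$ by \eqref{estimator} with $w=w_{k-1}$ and $m=m_k$.
\STATE Let $v_k$ be an $\epsilon_k$-minimizer for $g_k$.
\STATE Set $w_k=(1-\gamma_k)w_{k-1}+\gamma_kv_k$.
\ENDFOR
\STATE Set $x_t=w_{N_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are two versions. The \emph{restarted} version \cite[Algorithm 4]{DU} has
$K_t=0$ for all $t$. The \emph{stable} version \cite[Algorithm 5]{DU} lets the
counter run on: $K_1=0$, and $K_t=N_{t-1}$ for $t\ge2$. One argument covers both.

\section{Theoretical guarantees for SVRF}\label{s:thm}

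\begin{theorem}\label{t:rate}
Let $\delta\ge0$. Run either version of Algorithm~\ref{alg} on
Problem~\eqref{problem} with
\[
\gamma_k=\frac2{k+1},\qquad m_k\ge32(k+1),\qquad N_t=2^{t+3}-2,\qquad
0\le\epsilon_k\le\frac{LD^2}{2}\gamma_k\delta .
\]
Then every iterate $w_k$, $k\ge0$, of every epoch satisfies
\begin{equation}\label{inner}
\E[f(w_k)-f(x^\star)]\le\frac{4LD^2(1+\delta)}{k+2},
\end{equation}
and for every $t\ge1$,
\begin{equation}\label{outer}
\E[f(x_t)-f(x^\star)]\le\frac{LD^2(1+\delta)}{2^{t+1}} .
\end{equation}
If $\epsilon_0\le LD^2\delta/2$, then \eqref{outer} also holds for $t=0$.
\end{theorem}

The choice $m_k=96(k+1)$ gives \cite[Theorem 2]{DU}. The initial tolerance
$LD^2\delta/2$ is the one used in the proof there, and the case $t=0$ requires it,
although the formula for $\epsilon_k$ read at $k=0$ would allow $LD^2\delta$.
Indeed, take $n=1$, $f(x)=x^2/2+\epsilon_0x$, $\Omega=[0,1]$ and $w_{-1}=0$.
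Then $L=D=1$, the oracle may return $x_0=1$, and $h(x_0)=1/2+\epsilon_0$.

We use smoothness through two standard inequalities \cite[Theorem 2.1.5]{Nesterov}.

\begin{proposition}\label{p:smooth}
If $\phi:\reals^d\to\reals$ is convex and $L$-smooth, then for all $x,w\in\reals^d$,
\[
\frac1{2L}\|\nabla\phi(x)-\nabla\phi(w)\|^2
\;\le\;\phi(x)-\phi(w)-\nabla\phi(w)^T(x-w)\;\le\;\frac L2\|x-w\|^2 .
\]
\end{proposition}

With an exact gradient, an $\epsilon$-minimizer $v$ satisfies
$\ell_w(v)\le\ell_w(x^\star)+\epsilon\le f(x^\star)+\epsilon$. Our only lemma is
the stochastic form of this inequality. Its right side does not depend on $w$.

\begin{lemma}\label{l:key}
Fix $w,z\in\Omega$ and $\theta\in(0,1]$. Let $g$ be given by \eqref{estimator},
and let $v$ be an $\epsilon$-minimizer for $g$. Then
\[
\E\,\ell_w(v)\le f(x^\star)+\epsilon+\theta h(z)+\frac{LD^2}{2\theta m}.
\]
\end{lemma}

\begin{proof}
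The error $e=\nabla f(w)-g$ is the average of $m$ independent centered copies of
$\nabla f_i(z)-\nabla f_i(w)$. Bounding the variance of a copy by its second
moment and applying Proposition~\ref{p:smooth} to each $f_i$, we get
\begin{equation}\label{variance}
m\,\E\|e\|^2\le\frac1n\sum_{i=1}^n\|\nabla f_i(z)-\nabla f_i(w)\|^2
\le2L\bigl(f(z)-\ell_w(z)\bigr).
\end{equation}
For any $u\in\Omega$, the Cauchy-Schwarz and arithmetic-geometric mean
inequalities give
\begin{equation}\label{compare}
\ell_w(v)-\ell_w(u)=(g+e)^T(v-u)\le\epsilon+D\|e\|
\le\epsilon+\frac{\theta m}{2L}\|e\|^2+\frac{LD^2}{2\theta m}.
\end{equation}
Choose $u=(1-\theta)x^\star+\theta z$ and take expectations. Since $\ell_w$ is
affine, \eqref{variance} yields
\[
\E\,\ell_w(v)\le(1-\theta)\ell_w(x^\star)+\theta\ell_w(z)+\epsilon
+\theta\bigl(f(z)-\ell_w(z)\bigr)+\frac{LD^2}{2\theta m}.
\]
The terms in $\ell_w(z)$ cancel, and $\ell_w(x^\star)\le f(x^\star)$ finishes the
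proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Put $C=LD^2(1+\delta)$. The point $x_0$ is computed from an exact gradient, so
Proposition~\ref{p:smooth} gives
\[
f(x_0)\le\ell_{w_{-1}}(x_0)+\tfrac12LD^2\le f(x^\star)+\epsilon_0+\tfrac12LD^2 .
\]
This proves the claim about $t=0$. It also shows that $h(x_0)\le C$ in all cases,
so the first iterate $w_0=x_0$ satisfies \eqref{inner}. For $t\ge1$,
\eqref{outer} is just \eqref{inner} at $k=N_t$.

We prove \eqref{inner} by induction over the steps, in the order they are executed.
A restart relabels the current iterate as $w_0$, which only weakens the bound
required of it. Consider step $k\ge1$ of epoch $t$, with snapshot $z=x_{t-1}$.
The bounds already established and $k+1\le2^{t+3}$ give
$\E h(z)\le2^{1-t}C\le8C\gamma_k$. Apply Lemma~\ref{l:key} with $\theta=1/32$,
conditionally on the past, and take expectations. As $m_k\ge64/\gamma_k$,
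\begin{equation}\label{oracle}
\E\,\ell_{w_{k-1}}(v_k)-f(x^\star)
\le\epsilon_k+\frac{\E h(z)}{32}+\frac{16LD^2}{m_k}
\le\epsilon_k+\frac{C\gamma_k}{4}+\frac{C\gamma_k}{4}.
\end{equation}
Since $\|w_k-w_{k-1}\|\le\gamma_kD$, Proposition~\ref{p:smooth} gives
\begin{equation}\label{descent}
f(w_k)\le(1-\gamma_k)f(w_{k-1})+\gamma_k\,\ell_{w_{k-1}}(v_k)
+\tfrac12LD^2\gamma_k^2 .
\end{equation}
Combine \eqref{oracle} and \eqref{descent}, using
$\epsilon_k+\frac12LD^2\gamma_k\le\frac12C\gamma_k$ and then the induction
hypothesis:
\[
\E h(w_k)\le(1-\gamma_k)\,\E h(w_{k-1})+C\gamma_k^2
\le\frac{k-1}{k+1}\cdot\frac{4C}{k+1}+\frac{4C}{(k+1)^2}
=\frac{4Ck}{(k+1)^2}\le\frac{4C}{k+2}.\qedhere
\]
\end{proof}

Ding and Udell also show, by the martingale convergence theorem, that the stable
version converges almost surely \cite[Theorem 3]{DU}. This follows directly from
the inequalities above.

\begin{theorem}\label{t:as}
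With the parameters of Theorem~\ref{t:rate}, the stable version of
Algorithm~\ref{alg} satisfies $f(w_k)\to f(x^\star)$ almost surely.
\end{theorem}

\begin{proof}
Let $e_k=\nabla f(w_{k-1})-g_k$ and $r_k=\gamma_kD\|e_k\|+\frac12C\gamma_k^2$.
The first inequality of \eqref{compare} with $u=x^\star$, together with
\eqref{descent} and $h(w_{k-1})\ge0$, gives $h(w_k)\le h(w_{k-1})+r_k$. Hence
\begin{equation}\label{tail}
0\le\sup_{k\ge N_t}h(w_k)\le h(x_t)+\sum_{k>N_t}r_k .
\end{equation}
By \eqref{variance} and Proposition~\ref{p:smooth}, $\E\|e_k\|^2\le L^2D^2/m_k$,
so $\E r_k=\mathcal{O}(k^{-3/2})$. With \eqref{outer}, this shows that the
nonnegative series $\sum_kr_k$ and $\sum_th(x_t)$ have finite expectation.
Almost surely both converge, and then the right side of \eqref{tail} tends to $0$
as $t\to\infty$.
\end{proof}

\section*{Appendix}

We include the usual proof of the two smoothness inequalities.

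\begin{proof}[Proof of Proposition~\ref{p:smooth}]
Let $\psi(x)=\phi(x)-\phi(w)-\nabla\phi(w)^T(x-w)$. This function is nonnegative,
convex and $L$-smooth, with $\nabla\psi(x)=\nabla\phi(x)-\nabla\phi(w)$.
The upper bound is
\[
\psi(x)=\int_0^1\nabla\psi\bigl(w+s(x-w)\bigr)^T(x-w)\,ds
\le\int_0^1Ls\|x-w\|^2\,ds=\frac L2\|x-w\|^2 .
\]
Applying this upper bound to $\psi$ itself, with base point $x$, gives the lower
bound:
\[
0\le\psi\Bigl(x-\frac1L\nabla\psi(x)\Bigr)
\le\psi(x)-\frac1{2L}\|\nabla\psi(x)\|^2 .\qedhere
\]
\end{proof}

\end{document}
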